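\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}_r}
\newcommand{\uz}{\underline{z}}

\title{On the range of validity of a scalar equation for the free-boundary
of multi-factor, irreversible investment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrari [\emph{Ann. Appl. Probab.} \textbf{25} (2015) 150--176] characterized
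the free-boundary of an irreversible investment problem by a scalar integral
equation when profits are driven by a one-dimensional diffusion. We determine
how far this extends when profits depend on an index $\xi(X)$ of a diffusion $X$
in any dimension. Here $X$ is nondegenerate and nonexplosive with locally
H\"older coefficients, and $\xi$ is continuous with Lebesgue-null level sets.
For a fixed discount rate $r$, and under the usual concavity and integrability
conditions, there is a dichotomy. Either the scalar equation gives the
free-boundary for every supermodular profit, or the free-boundary fails to be a
function of the index for every strictly supermodular, separable profit. Among
indices without a minimum, those of the first kind correspond bijectively, up to
changes of scale, to the positive $r$-harmonic functions of $X$. They need not
be Markovian. For geometric Brownian factors the monotone ones are parametrized
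by the probability measures on a piece of an ellipsoid, and only point masses
give Markovian indices. We also exhibit a stochastic volatility model with a
non-Markovian index in which the Cobb--Douglas and CES free-boundaries are
explicit.
\end{abstract}

\noindent\emph{MSC2020.} Primary 93E20, 60G40; secondary 60J45, 35R35, 91B70.

\noindent\emph{Key words.} Integral equation, free-boundary, irreversible
investment, dimension reduction, running maximum, positive harmonic functions.

\section{Introduction}

The subject of this paper is the free-boundary $b(\cdot)$ of the irreversible
investment problem
\begin{equation}\label{control}
\sup_{\nu}\E_x\Big[\int_0^\infty e^{-rt}\,\Pi(Y_t,c+\nu_t)\,dt
-\int_0^\infty e^{-rt}\,d\nu_t\Big],\qquad Y_t=\xi(X_t).
\end{equation}
The factors $X$ form a nondegenerate diffusion with generator $\G$ in a domain
of $\R^d$. They affect the profit $\Pi$ through a scalar index $\xi$, which we
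take to be continuous with Lebesgue-null level sets. For $d=1$, $\xi(x)=x$ and a
supermodular profit that is concave in capacity, Ferrari
\cite[Theorem 3.11]{F} proved that $b$ is the only positive nondecreasing
solution of
\begin{equation}\label{ferrari}
\psi_r(x)\int_x^{\overline x}\Big(\int_{\underline x}^z
\Pi_c(y,b(z))\,\psi_r(y)\,m(dy)\Big)\frac{s(dz)}{\psi_r^2(z)}=1 .
\end{equation}
In this formula $m$ and $s$ are the speed and scale measures of $X$ on
$(\underline x,\overline x)$, and $\psi_r$ is the increasing fundamental
solution of $\G u=ru$. The derivation rests on a property of one-dimensional
diffusions \cite{CFS}: at an independent exponential time of rate $r$, given
that the running maximum equals $z$, the position is distributed below $z$
proportionally to the fixed measure $\eta(dy)=\psi_r(y)m(dy)$. Differentiation
turns \eqref{ferrari} into
\begin{equation}\label{scalar}
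b(x)=\beta(\xi(x)),\qquad
\int_{\{y<z\}}\big(\Pi_c(y,\beta(z))-r\big)\,\eta(dy)=0 .
\end{equation}

We ask for which pairs $(X,\xi)$ such a description of $b$ remains true. It
obviously does if $Y$ is itself a diffusion of the kind treated in \cite{F}, and
one might expect this to be the only case. We show that it is not, and we find
all the others.

Our first result, Theorem~\ref{char}, is a dichotomy. If $b$ is a function of
the index for a single strictly supermodular, separable profit, for instance one
Cobb--Douglas profit, then $Y$ has the distributional property just described
and \eqref{scalar} holds for every profit satisfying
Assumption~\ref{profit}. So when that property fails, no equation in the index
alone, of any form, can give the free-boundary of any such separable profit. We
call $\xi$ \emph{exact} in the favorable case.

Our second result, Theorem~\ref{class}, constructs all exact indices that have
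no minimum. Take a positive solution $H$ of $\G H=rH$, and let $K_H(x)$ be the
smallest strike at which a perpetual American put on the asset $H(X)$ is
exercised at once. Then $1/K_H$ is exact, and every exact index without a
minimum is an increasing function of one of these. For $d\ge2$ geometric
Brownian factors this yields an infinite-dimensional family of exact indices,
nondecreasing in each factor, among which only the products of powers are
Markovian. The sum of the factors is never exact. Finally, we give a model with
a price $S$ and a volatility factor $P\in(0,1)$ in which the non-Markovian index
$S\,P^P(1-P)^{1-P}$ is exact, with $\eta$ the Lebesgue measure.

Equation \eqref{ferrari} was extended to one-dimensional L\'evy processes by
Ferrari and Salminen \cite{FS}. With several factors, the available results
describe the free-boundary as a surface. It is characterized by Green or Martin
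kernel equations in \cite{DFF} and \cite{CCMS}, and it is studied as the
boundary of a parabolic obstacle problem in \cite{JKPR}. The exact reductions
to a scalar threshold known to us use either a one-dimensional Markov structure,
possibly after a change of measure or time (see \cite{BHT} and the introduction
of \cite{CCMS}), or the optimality of the myopic rule \cite{CI20}. On the
negative side, it is shown in \cite{CI11,NR} that the stopping region for a
linear payoff in several geometric Brownian motions is in general not a
half-space. We are not aware of an earlier necessary and sufficient condition
for \eqref{scalar}, or of a classification of the indices that satisfy it.

Several of our tools are borrowed. The function $K_H$ is the universal exercise
signal of Bank and F\"ollmer \cite{BF}, and formula \eqref{rep} below is a
representation of the type introduced in \cite{BEK,EKF}. The function $G$ in the
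proof of Theorem~\ref{char} is a Gittins index (cf.\ \cite{K}), and
\eqref{average} is a form of the Green kernel equation of \cite{CCMS}. In
analytic terms, the sublevel sets of an exact index are quadrature domains that
evolve by a Hele-Shaw flow. That obstacle problems produce such domains is
classical \cite{Sakai,C98,BH}. Continuity estimates for the arrival time of
Hele-Shaw flows governed by the Laplacian appear in \cite{CJK,CKM}. We need
continuity for general generators, and Lemma~\ref{cont} gives a probabilistic
proof built on the usual quadratic growth and nondegeneracy estimates
\cite{C98}.

Section~\ref{sec2} sets up the model. Section~\ref{sec3} contains the
characterization and the classification of exact indices. The two families of
examples are treated in Section~\ref{sec4}.

\section{The investment problem with a scalar index}\label{sec2}

Let $E\subseteq\R^d$ be open and connected, and let
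\[
\G=\tfrac12\sum_{i,j}a_{ij}(x)\,\partial_{ij}+\sum_i\mu_i(x)\,\partial_i
\]
have locally H\"older continuous coefficients, with $a(x)$ positive definite for
each $x\in E$. We assume that the associated diffusion $X$ does not leave $E$ in
finite time. The discount rate $r>0$ is fixed throughout. Stopping times refer
to the augmented filtration of $X$ and may be infinite; a term containing
$e^{-r\tau}$ is zero on $\{\tau=\infty\}$. We use the following standard facts
(see \cite{Fr,GT,SV} for the first two, and \cite[Chapter 3]{Sh},
\cite[Appendix D]{KS} for the third).

\begin{itemize}
\item[(D1)] The process $X$ is strong Markov and strong Feller, with a strictly
positive transition density $p_t$. For each $x$, the quantity $t^{d/2}p_t(x,x')$
is bounded away from zero for small $t$ and $|x'-x|\le2\sqrt t$.
\item[(D2)] If $\zeta$ is the exit time from a ball with closure in $E$ and $f$
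is bounded and Borel, then $h(x)=\E_x[e^{-r\zeta}f(X_\zeta)]$ is a classical
solution of $\G h=rh$ in the ball. Nonnegative solutions satisfy Harnack's
inequality, with a constant that is uniform over small concentric balls.
\item[(D3)] In a discounted stopping problem with an integrable running payoff
and a bounded continuous terminal payoff, it is optimal to stop on first
entering the set where the value equals the terminal payoff. The associated
value process is a martingale up to that time.
\end{itemize}

Let $T$ be an exponential time of rate $r$, independent of $X$. Then
$\PP_x(T<\tau)=1-\E_x[e^{-r\tau}]$, and the strong Markov property gives
\begin{equation}\label{markov}
\E_x[f(X_T);\,\tau\le T]=\E_x\big[e^{-r\tau}\,\E_{X_\tau}[f(X_T)]\big].
\end{equation}
The analogous identity holds for functionals of the path on $[\tau,T]$.

An \emph{index} is a continuous function $\xi:E\to\R$ whose level sets are
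Lebesgue-null. Its range $\J$ is an interval. We put $\uz=\inf\J$,
$\J_0=\J\setminus\{\uz\}$ and
\[
Y_t=\xi(X_t),\qquad M_t=\max_{s\le t}Y_s,\qquad
\tau_z=\inf\{t\ge0:Y_t\ge z\}.
\]
By (D1), the map $z\mapsto\PP_x(Y_T<z)$ is continuous and strictly increasing on
$\J$. All profits are required to satisfy the following conditions, which
correspond to those of \cite{F}.

\begin{assumption}\label{profit}
The marginal profit $\Pi_c:\J\times(0,\infty)\to(0,\infty)$ is continuous. It is
nondecreasing in $y$, and it decreases strictly in $c$ from $+\infty$ to a limit
$\kappa\in[0,r)$. Moreover, $\E_x[\Pi_c(Y_T,c)]<\infty$ for all $x$ and $c$.
\end{assumption}

We call a profit \emph{strictly separable} if $\Pi_c(y,c)=F(y)g(c)$, where $F$
is positive, continuous and strictly increasing, and $g$ decreases continuously
and strictly from $+\infty$ to $0$. Such profits exist for every index, since
$F$ may be taken bounded.

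The stopping problem associated with \eqref{control} and its free-boundary are
\[
v(x,c)=\inf_\tau\E_x\Big[\int_0^\tau e^{-rt}\Pi_c(Y_t,c)\,dt+e^{-r\tau}\Big],
\qquad b(x)=\sup\{c>0:v(x,c)=1\},
\]
with $\sup\emptyset=0$. Under suitable finiteness conditions, the optimal plan
in \eqref{control} is the least one that keeps capacity above $b(X_t)$; see
\cite{BK,RS,F}. Our statements concern $b$ and do not use this link. Note that
\begin{equation}\label{vT}
r\,\big(v(x,c)-1\big)=\inf_\tau\E_x[\Pi_c(Y_T,c)-r;\,T<\tau].
\end{equation}

\begin{definition}
An index $\xi$ is \emph{exact} if, for every profit satisfying
Assumption~\ref{profit}, the function $b$ is constant on each level set of
$\xi$. It is \emph{Markovian} if the law of the process $Y$ under $\PP_x$
depends on $x$ only through $\xi(x)$. Two indices are \emph{equivalent} if one
is a continuous, strictly increasing function of the other.
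\end{definition}

Both properties are preserved under equivalence.

\section{Exact indices and the integral equation for the
free-boundary}\label{sec3}

We need two preliminary facts. The first says that an index, however rough,
spends no time at its running maximum.

\begin{lemma}\label{diag}
For every index and every $x\in E$, one has $\PP_x(Y_T=M_T)=0$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the event that
$h^{-1}\int_0^h\mathbf 1_{\{Y_t<Y_0\}}\,dt\to0$ as $h\downarrow0$. For each
path, almost every point $t$ of the set $\{t:Y_t=M_t\}$ is a density point of
that set, and the path shifted by such a $t$ belongs to $\Lambda$. Hence
$\PP_x(Y_T=M_T)\le\E_x[\PP_{X_T}(\Lambda)]$. By Blumenthal's law and (D1), it
suffices to show that $Q=\{x':\PP_{x'}(\Lambda)=1\}$ is Lebesgue-null.

For $x'\in Q$ we have $h^{-1}\int_{h/2}^h\PP_{x'}(Y_t<\xi(x'))\,dt\to0$. Since
level sets are null, the lower bound in (D1) with $h=\rho^2$ gives
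\[
\big|\{\xi\le\xi(x')\}\cap B(x',\rho)\big|=o(\rho^d),\qquad\rho\downarrow0 .
\]
We conclude by a standard density argument. If $|Q|>0$, there are $\rho_1>0$ and
a set $Q'\subseteq Q$ of positive measure such that
\[
\big|\{\xi\le\xi(x')\}\cap B(x',2\rho)\big|<\tfrac14|B(x',\rho)|,
\qquad x'\in Q',\ \rho\le\rho_1 .
\]
Choose a ball $B$ of radius $\rho\le\rho_1$, with closure in $E$, such that
$|Q'\cap B|>|B|/2$. If $x'\in Q'\cap B$ and $\xi(x')$ is close enough to
$\sup_{Q'\cap B}\xi$, then $|\{\xi\le\xi(x')\}\cap B|>|B|/4$. This is a
contradiction, because $B\subseteq B(x',2\rho)$.
\end{proof}

The second fact is a decomposition into upcrossings, valid for any continuous
$\xi$. For $y<z\le\xi(x)$, put $\sigma_0'=0$ and
\[
\sigma_n=\inf\{t\ge\sigma'_{n-1}:Y_t\le y\},\quad
\sigma_n'=\inf\{t\ge\sigma_n:Y_t\ge z\},\quad
\Omega_{y,z}=\bigcup_{n\ge1}\{\sigma_n\le T<\sigma_n'\}.
\]
By continuity of paths, $\sigma_n'\to\infty$, and $Y_{\sigma_n}=y$ when
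$\sigma_n<\infty$. Moreover,
\begin{gather}
\{Y_T\le y\}\subseteq\Omega_{y,z}\subseteq\{Y_T<z\},\label{squeeze}\\
\E_x[f(X_T);\,\Omega_{y,z}]=\sum_{n\ge1}\E_x\big[e^{-r\sigma_n}\,
\E_{X_{\sigma_n}}[f(X_T);\,T<\tau_z]\big].\label{cross}
\end{gather}

In what follows, a \emph{gauge} is a continuous, strictly increasing function
$\eta:\J_0\to(0,\infty)$ with $\eta(\uz+)=0$. We write $\eta(dy)$ for its
Stieltjes measure.

\begin{theorem}\label{char}
For an index $\xi$, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The index is exact.
\item[\rm(ii)] For at least one strictly separable profit, $b$ is constant on
each level set of $\xi$.
\item[\rm(iii)] There are a gauge $\eta$ and a function $H$ on $\{\xi>\uz\}$
such that
\begin{equation}\label{rankone}
\PP_x(Y_T<z)=\eta(z)H(x)\qquad\text{whenever }\uz<z\le\xi(x).
\end{equation}
\item[\rm(iv)] There is a gauge $\eta$ such that, for all $x\in E$,
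\begin{equation}\label{joint}
\PP_x(Y_T\in dy,\,M_T\in dz)=\mathbf 1_{\{y<z\}}\,\frac{\eta(dy)}{\eta(z)}\,
\PP_x(M_T\in dz).
\end{equation}
\end{itemize}
If they hold, the gauges in {\rm(iii)} and {\rm(iv)} agree and are unique, up to
a constant factor, and
\begin{equation}\label{rep}
H(x)=\E_x[1/\eta(M_T)].
\end{equation}
For every profit satisfying Assumption~\ref{profit} one then has
$b=\beta\circ\xi$, where for $z\in\J_0$ the number $\beta(z)$ is the unique
positive solution of
\begin{equation}\label{main}
\int_{\uz}^z\Pi_c(y,\beta(z))\,\eta(dy)=r\,\eta(z).
\end{equation}
In particular, $\E_x[\Pi_c(Y_T,\beta(M_T))]=r$ for all $x\in E$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\smallskip\noindent\emph{{\rm(ii)} implies {\rm(iii)}.}
Let $\Pi_c(y,c)=F(y)g(c)$ be the given profit, and set
\[
G(x)=\inf_\tau\E_x[F(Y_T)\mid T<\tau],
\]
the infimum being over stopping times with $\PP_x(\tau>0)>0$. By \eqref{vT},
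$v(x,c)=1$ if and only if $G(x)\ge r/g(c)$. So $b(x)$ determines $G(x)$, and
$G=\Phi\circ\xi$ for some function $\Phi$ on $\J$. Taking $\tau=\tau_z$ with
$z\downarrow\xi(x)$ shows that $\Phi\le F$. For real $\lambda$ let
\[
u_\lambda(x)=\inf_\tau\E_x[F(Y_T)-\lambda;\,T<\tau]\le0 .
\]
This vanishes exactly when $G(x)\ge\lambda$. By (D3), the infimum is attained at
$\tau^\lambda=\inf\{t:\Phi(Y_t)\ge\lambda\}$.

We first show that $\Phi$ is strictly increasing. Suppose that $z_1<z_2$ and
$\Phi(z_2)<\Phi(z_1)=:\lambda$, and start from $x$ with $\xi(x)=z_2$. Before
$\tau^\lambda$ we have $Y>z_1$, and hence $F(Y)>F(z_1)\ge\lambda$. This gives
$u_\lambda(x)\ge0$, contradicting $G(x)<\lambda$. So $\Phi$ is nondecreasing.
Suppose next that $\Phi\equiv\lambda$ on $[z_1,z_2]$. Start from $x$ with
$z_1<\xi(x)<z_2$, and let $\zeta$ be the exit time of $Y$ from $(z_1,z_2)$. Then
$\delta:=\E_x[F(Y_T)-\lambda;\,T<\zeta]>0$. For $\lambda'>\lambda$ we have
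$\tau^{\lambda'}\ge\zeta$. Since $u_\lambda(X_\zeta)=0$, the strong Markov
property gives
\[
0\ge u_{\lambda'}(x)\ge\E_x[F(Y_T)-\lambda;\,T<\tau^{\lambda'}]
-(\lambda'-\lambda)\ge\delta-(\lambda'-\lambda).
\]
This is false for $\lambda'$ close to $\lambda$.

It follows that $\tau^{\Phi(z)}=\tau_z$ for $z\in\J$. If $\xi(x')=y<z$, the
definition of $G$ and the inequality $u_{\Phi(z)}\le0$ therefore give
\[
\Phi(y)\,\PP_{x'}(T<\tau_z)\le\E_{x'}[F(Y_T);\,T<\tau_z]
\le\Phi(z)\,\PP_{x'}(T<\tau_z).
\]
Insert these bounds in \eqref{cross}, and let $y\uparrow z$ using
\eqref{squeeze}. We obtain
\begin{equation}\label{average}
\Phi(z-)\le\E_x[F(Y_T)\mid Y_T<z]\le\Phi(z),\qquad\uz<z\le\xi(x).
\end{equation}
The middle term is continuous in $z$, and $\Phi$ has at most countably many
jumps. So the middle term equals $\Psi(z):=\Phi(z-)$, which does not depend on
$x$. In particular, $\Psi$ is continuous and nondecreasing on $\J_0$, and
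$\Psi<F$.

Write $N_x(z)=\PP_x(Y_T<z)$. We have shown that
$\Psi(z)N_x(z)=\int_{\uz}^zF\,dN_x$ on $(\uz,\xi(x)]$. Taking Stieltjes
differentials gives
\[
d\log N_x=\frac{d\Psi}{F-\Psi}\qquad\text{on }(\uz,\xi(x)].
\]
Thus \eqref{rankone} holds with $\eta(z)=\exp\int_{z_*}^z d\Psi/(F-\Psi)$, for
any fixed $z_*\in\J_0$. The function $\eta$ is a gauge because it is
proportional to $N_x$ on each interval $(\uz,\xi(x)]$.

\smallskip\noindent\emph{{\rm(iii)} implies {\rm(iv)}.}
For $y\le z$ in $\J_0$, identities \eqref{markov} and \eqref{rankone} give
\[
\PP_x(Y_T<y,\,M_T\ge z)=\eta(y)\,\E_x[e^{-r\tau_z}H(X_{\tau_z})].
\]
Hence the last expectation is the tail function of a measure $\ell_x$ on
$\J_0$, and the law of $(Y_T,M_T)$ coincides with $\eta\otimes\ell_x$ on
$\{y<z\}$. By Lemma~\ref{diag}, this set carries the whole law. Integrating out
$y$ gives $\PP_x(M_T\in dz)=\eta(z)\ell_x(dz)$, and \eqref{joint} follows.
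Conversely, \eqref{joint} gives \eqref{rankone} with the same gauge and with $H$
as in \eqref{rep}. Finally, \eqref{rankone} determines $\eta$ up to a constant
factor.

\smallskip\noindent\emph{{\rm(iv)} implies {\rm(i)} and \eqref{main}.}
Fix a profit and $c>0$. Put
\[
f=\Pi_c(\cdot,c)-r,\qquad\bar f(z)=\frac1{\eta(z)}\int_{\uz}^zf\,d\eta,
\]
with $\bar f(\uz)=f(\uz)$ if $\uz\in\J$. The function $\bar f$ is continuous and
nondecreasing, and $\bar f\le f$. So $I=\{\bar f<0\}$ is a relatively open
initial segment of $\J$, and $f\ge0$ off $I$. Also $\int_If\,d\eta=0$ unless
$I=\J$. By \eqref{joint},
\[
u(x):=\E_x[f(Y_T);\,Y_T\in I]=\E_x[f(Y_T);\,M_T\in I]
=\E_x[\bar f(M_T);\,M_T\in I]\le0 .
\]
For every stopping time $\tau$, \eqref{markov} now gives
\[
\E_x[f(Y_T);\,T<\tau]\ge\E_x[f(Y_T);\,Y_T\in I,\ T<\tau]
=u(x)-\E_x[e^{-r\tau}u(X_\tau)]\ge u(x).
\]
Equality holds when $\tau$ is the exit time of $Y$ from $I$, for then
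$\{T<\tau\}=\{M_T\in I\}$. By \eqref{vT}, $v(x,c)=1+u(x)/r$. Since $u(x)<0$
exactly when $\xi(x)\in I$, we conclude that $v(x,c)=1$ if and only if
$\bar f(\xi(x))\ge0$. As a function of $c$, the number $\bar f(z)$ decreases
continuously and strictly from $+\infty$ to $\kappa-r<0$. This proves (i) and
\eqref{main}. The last assertion of the theorem follows from \eqref{joint} and
\eqref{main}.
\end{proof}

\begin{remark}
For $d=1$ and $\xi(x)=x$, condition \eqref{rankone} is the product form of the
Green function, $\eta=\psi_r\,m$, and the last assertion of the theorem is
\eqref{ferrari}. In general, \eqref{joint} does not require the law of $M_T$ to
be determined by $\xi(x)$. This leaves room for non-Markovian exact indices.
\end{remark}

We now construct exact indices. Let $\HH$ be the cone of positive $C^2$
solutions of $\G H=rH$ on $E$. It is never empty: solve Dirichlet problems with
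constant boundary data on an exhaustion of $E$, normalize at one point, and
apply Harnack's inequality. For $H\in\HH$ set
\begin{equation}\label{K}
D_\tau(x)=H(x)-\E_x[e^{-r\tau}H(X_\tau)],\qquad
K_H(x)=\sup_\tau\frac{D_\tau(x)}{\PP_x(T<\tau)},\qquad\xi_H=\frac1{K_H},
\end{equation}
the supremum being over stopping times with $\PP_x(\tau>0)>0$. Since
$e^{-rt}H(X_t)$ is a positive local martingale, $D_\tau\ge0$. Taking
$\tau=\infty$ gives $K_H\ge H$. The inequality $K\ge K_H(x)$ says precisely that
$K-H(x)\ge\E_x[e^{-r\tau}(K-H(X_\tau))]$ for all $\tau$. This is the
interpretation of $K_H$ given in the Introduction.

\begin{lemma}\label{cont}
For $H\in\HH$, the function $\xi_H$ is positive and continuous. If $z>0$ and
$\tau_z$ is the entry time of $X$ into $\{\xi_H\ge z\}$, then
\begin{equation}\label{opt}
\PP_x(T<\tau_z)\le z\,D_{\tau_z}(x),\qquad x\in E.
\end{equation}
\end{lemma}

\begin{proof}
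Let $V_z(x)=\sup_\tau\E_x[e^{-r\tau}(1-zH(X_\tau))^+]$. The positive part may be
dropped, since $\tau$ can be made infinite where the payoff is negative. Hence
\[
U_z(x):=V_z(x)-1+zH(x)=\sup_\tau\{zD_\tau(x)-\PP_x(T<\tau)\}.
\]
Thus $0\le U_z\le zH$, the function $U_z$ is nondecreasing in $z$, and
$\{U_z=0\}=\{\xi_H\ge z\}$. The function $V_z$ is $r$-excessive, and hence lower
semicontinuous by the strong Feller property. So $\{\xi_H\ge z\}$ is closed, and
$\xi_H$ is upper semicontinuous.

By (D1), either $V_z>0$ everywhere or $V_z\equiv0$. In the first case
$\{U_z=0\}$ is the stopping set. By (D3), $\tau_z$ then attains the supremum
defining $U_z$, and $e^{-rt}V_z(X_t)$ is a martingale up to $\tau_z$. In the
second case both statements are immediate. Now \eqref{opt} follows from
$U_z\ge0$.

Fix $x_0\in E$. Write $B_\rho=B(x_0,\rho)$, let $\zeta_\rho$ be the exit time
from $B_\rho$, and take $\rho_0$ small with $\overline B_{2\rho_0}\subset E$.
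The martingale and supermartingale properties of $V_z$ give, for $x\in B_\rho$
and $\rho\le2\rho_0$,
\begin{align}
U_z(x)&=\E_x[e^{-r\zeta_\rho}U_z(X_{\zeta_\rho});\,\zeta_\rho<\tau_z]
-\PP_x(T<\zeta_\rho\wedge\tau_z),\label{eq}\\
U_z(x)&\ge\E_x[e^{-r\zeta_\rho}U_z(X_{\zeta_\rho})]-\PP_x(T<\zeta_\rho).
\label{ineq}
\end{align}
The $C^2$ function $\chi(x)=\rho^{-1}((|x-x_0|-\rho/2)^+)^3$ vanishes on
$B_{\rho/2}$ and equals $\rho^2/8$ on $\partial B_\rho$. Moreover, $\G\chi$ is
bounded on $B_\rho$, uniformly in $\rho\le\rho_0$. Dynkin's formula at
$\zeta_\rho\wedge\tau_z$ therefore yields
\begin{equation}\label{annulus}
c_0\rho^2\,\E_x[e^{-r\zeta_\rho};\,\zeta_\rho<\tau_z]
\le\PP_x(\zeta_{\rho/2}\le T<\zeta_\rho\wedge\tau_z),\qquad x\in B_{\rho/2},
\end{equation}
with $c_0>0$ independent of $z$ and of $\rho\le\rho_0$. Combining \eqref{eq}
and \eqref{annulus}, we get the nondegeneracy property
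\begin{equation}\label{nondeg}
U_z\le c_0\rho^2\ \text{ on }\partial B_\rho\quad\Longrightarrow\quad
U_z=0\ \text{ on }B_{\rho/2}.
\end{equation}
Since $U_z\le zH$, this applies when $z$ is small. Hence $z':=\xi_H(x_0)>0$.

It remains to prove lower semicontinuity. Fix $z\in(0,z')$. Below, $C$ denotes
constants that do not depend on $x$, $\rho$, $j$ or $n$. The function
$h(x)=\E_x[e^{-r\zeta_{2\rho}}U_{z'}(X_{\zeta_{2\rho}})]$ dominates $U_{z'}$ on
$B_{2\rho}$, by \eqref{eq}. Since $U_{z'}(x_0)=0$, \eqref{ineq} gives
$h(x_0)\le r\,\E_{x_0}[\zeta_{2\rho}]\le C\rho^2$. By Harnack's inequality,
\begin{equation}\label{growth}
U_z\le U_{z'}\le C\rho^2\quad\text{on }\overline B_\rho,\qquad\rho\le\rho_0 .
\end{equation}
Let $\rho_j=2^{-j}\rho_0$ and $x\in\overline B_{\rho_{n+1}}$. For each
$j=0,\dots,n-1$, relations \eqref{eq}, \eqref{growth} and \eqref{annulus} at
radius $\rho_j$ give
\[
U_z(x)\le C\,\PP_x(\zeta_{\rho_{j+1}}\le T<\zeta_{\rho_j}\wedge\tau_z).
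\]
These $n$ events are disjoint, so $nU_z(x)\le C\,\PP_x(T<\tau_z)$. On the other
hand, by \eqref{opt} and \eqref{growth},
\[
(z'/z-1)\,\PP_x(T<\tau_z)\le z'D_{\tau_z}(x)-\PP_x(T<\tau_z)\le U_{z'}(x)
\le C\rho_{n+1}^2 .
\]
Therefore $U_z\le C\rho_{n+1}^2/n$ on $\overline B_{\rho_{n+1}}$. For large $n$,
\eqref{nondeg} shows that $\xi_H\ge z$ in a neighborhood of $x_0$.
\end{proof}

\begin{theorem}\label{class}
For every $H\in\HH$, the function $\xi_H$ is an exact index without a minimum.
It has $\uz=0$, and it satisfies \eqref{rankone} with $\eta(z)=z$ and the given
$H$. Conversely, let $\xi$ be an exact index without a minimum, and let $\eta$
and $H$ be as in \eqref{rankone}. Then $H\in\HH$ and $\eta\circ\xi=\xi_H$.

Consequently, $H\mapsto\xi_H$ induces a bijection between the rays of $\HH$ and
the equivalence classes of exact indices without a minimum.
\end{theorem}

\begin{proof}
Let $\xi=\xi_H$ and $0<y<z\le\xi(x)$. At any point $x'$ with $\xi(x')=y$,
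relations \eqref{K} and \eqref{opt} give
\[
y\,D_{\tau_z}(x')\le\PP_{x'}(T<\tau_z)\le z\,D_{\tau_z}(x').
\]
On the time interval $[\sigma'_{n-1},\sigma_n]$ we have $H(X)\le K_H(X)\le1/y$.
So optional stopping applies to $e^{-rt}H(X_t)$ on this interval, and
\[
\E_x[e^{-r\sigma_n}D_{\tau_z}(X_{\sigma_n})]
=\E_x[e^{-r\sigma'_{n-1}}H(X_{\sigma'_{n-1}})]
-\E_x[e^{-r\sigma'_n}H(X_{\sigma'_n})].
\]
The last term is at most $\E_x[e^{-r\sigma_n'}]/z$, which tends to zero. The sum
over $n$ therefore equals $H(x)$, and \eqref{cross} with $f=1$ gives
$yH(x)\le\PP_x(\Omega_{y,z})\le zH(x)$. Letting $y\uparrow z$, we obtain
\begin{equation}\label{linear}
\PP_x(Y_T<z)=zH(x),\qquad0<z\le\xi(x).
\end{equation}
In particular $\inf\xi=0$, and this value is not attained.

We must check that level sets are null. If $0<z<\sup\xi$, choose $x$ with
$\xi(x)>z$. Then $\PP_x(Y_T=z)=0$ by \eqref{linear}. If $\xi$ attains a maximum
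$\overline z$ at $x$, then $\tau_z=\infty$ for $z>\overline z$, and \eqref{opt}
gives $zH(x)\ge1$. Hence $\PP_x(Y_T<\overline z)=\overline zH(x)=1$. In both
cases the level set is null by (D1). So $\xi$ is an index, and it is exact by
\eqref{linear} and Theorem~\ref{char}.

Conversely, let $\xi$ be exact without a minimum. By \eqref{markov} and (D2),
the function $x\mapsto\PP_x(Y_T<z)$ solves $\G h=rh$ on $\{\xi>z\}$. As $z$
ranges over $\J$, these open sets cover $E$. So $H\in\HH$ by \eqref{rankone}.
By \eqref{rep} and the strong Markov property,
\[
\E_x[e^{-r\tau}H(X_\tau)]
=\E_x\Big[1/\eta\Big(\max_{\tau\le t\le T}Y_t\Big);\,\tau\le T\Big]
\ge\E_x[1/\eta(M_T);\,\tau\le T],
\]
with equality for $\tau=\tau_z$. Therefore
\[
D_\tau(x)\le\E_x[1/\eta(M_T);\,T<\tau]\le\frac{\PP_x(T<\tau)}{\eta(\xi(x))},
\]
and $D_{\tau_z}(x)/\PP_x(T<\tau_z)=\E_x[1/\eta(M_T)\mid M_T<z]$ tends to
$1/\eta(\xi(x))$ as $z\downarrow\xi(x)$. This proves that
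$K_H=1/(\eta\circ\xi)$.

Finally, multiplying $H$ by a constant multiplies $K_H$ by the same constant. If
$\xi_H$ and $\xi_{H'}$ are equivalent, they have the same sublevel sets, and
\eqref{linear} shows that $H'/H$ is constant.
\end{proof}

\begin{remark}
Every diffusion considered here thus has at least one exact index. For $\xi_H$,
formula \eqref{joint} says that $Y_T/M_T$ is uniform on $(0,1)$ and independent
of $M_T$, from every starting point. Indices that attain their infimum are
covered by Theorem~\ref{char}, but not by Theorem~\ref{class}.
\end{remark}

\section{Explicit results}\label{sec4}

We first list all monotone exact indices of several geometric Brownian motions.
We then give a non-Markovian example in closed form.

\subsection{The case of geometric Brownian factors}

Let $X_t=x+Z_t$, where $Z$ is a Brownian motion in $\R^d$ with constant drift
$\mu$ and positive definite covariance matrix $a$. The factors are the prices
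$S^i=e^{X^i}$. Consider the ellipsoid
\[
\Theta=\{\theta\in\R^d:\tfrac12\,\theta\cdot a\theta+\mu\cdot\theta=r\},
\qquad\Theta_-=\Theta\cap(-\infty,0]^d .
\]
It surrounds the origin, so $\Theta_-$ has dimension $d-1$. The functions
$H\in\HH$ with $H(0)=1$ are exactly
\[
H_\omega(x)=\int_\Theta e^{\theta\cdot x}\,\omega(d\theta),
\]
where $\omega$ is a uniquely determined probability measure on $\Theta$. This is
the classical representation for $\Delta H=H$ \cite{CL}, after a linear change
of variables and multiplication by an exponential. We write $\xi_\omega$ and
$K_\omega$ for the functions in \eqref{K} associated with $H_\omega$.

\begin{proposition}\label{gbm}
Up to equivalence, the exact indices that are nondecreasing in every coordinate
are precisely the $\xi_\omega$ with $\omega(\Theta_-)=1$, and different measures
give inequivalent indices. For each such $\omega$, the function $\log\xi_\omega$
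is concave, and
\begin{equation}\label{bounds}
\int e^{\theta\cdot x}\,\omega(d\theta)\le\frac1{\xi_\omega(x)}\le
\int\Big(1+\frac{\theta\cdot a\theta}{2r}\Big)e^{\theta\cdot x}\,
\omega(d\theta).
\end{equation}
Moreover, $\xi_\omega$ is Markovian if and only if $\omega$ is a point mass.
\end{proposition}

\begin{proof}
By \eqref{K},
\begin{equation}\label{Kw}
K_\omega(x)=\sup_\tau\int q_\tau(\theta)\,e^{\theta\cdot x}\,\omega(d\theta),
\qquad q_\tau(\theta)=\frac{1-\E[e^{-r\tau+\theta\cdot Z_\tau}]}
{1-\E[e^{-r\tau}]}\ge0 .
\end{equation}
So $K_\omega$ is log-convex, as a supremum of log-convex functions. It is
nonincreasing in every coordinate if $\omega(\Theta_-)=1$.

Conversely, a nondecreasing index has no minimum, since it would be constant on
an orthant below a minimum point. If it is exact, it is equivalent to some
$\xi_\omega$ by Theorem~\ref{class}. Then $H_\omega\le K_\omega$ is bounded on
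each positive coordinate half-axis, which forces $\omega(\Theta_-)=1$. Together
with Theorem~\ref{class}, this proves the first assertion.

The lower bound in \eqref{bounds} is $H_\omega\le K_\omega$. For the upper
bound, put $\gamma=2r/(\theta\cdot a\theta)$ and $R=e^{\theta\cdot Z_\tau}$. One
checks that $-\gamma\theta\in\Theta$, so $\E[e^{-r\tau}R^{-\gamma}]\le1$.
Multiply the inequality $R+\gamma^{-1}R^{-\gamma}\ge1+\gamma^{-1}$ by
$e^{-r\tau}$ and take expectations. This gives
$q_\tau(\theta)\le1+\gamma^{-1}$.

If $\omega$ is the point mass at $\theta$, then $\xi_\omega$ is a multiple of
$e^{-\theta\cdot x}$ by \eqref{Kw}, and it is Markovian. Suppose, conversely,
that $\xi_\omega$ is Markovian. By \eqref{rep}, $H_\omega$ is a function of
$K_\omega$. The sum $\sum_i\theta_i$ is negative and bounded away from zero on
$\Theta_-$. So along every line with direction $(1,\dots,1)$, both functions
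decrease strictly from $+\infty$ to $0$, and the derivative of $H_\omega$ does
not vanish. It follows that they have the same level sets, and that the law of
$\log H_\omega(X)$ depends only on its initial value. The same is then true of
its initial rate of quadratic variation:
\[
\nabla\log H_\omega\cdot a\,\nabla\log H_\omega=\varphi(\log H_\omega)^2 .
\]
Evaluating along one such line shows that $\varphi$ can be taken smooth and
positive on $\R$.

Let $w$ be a primitive of $1/\varphi$ composed with $\log H_\omega$. In linear
coordinates in which $a$ is the identity, $w$ is smooth and $|\nabla w|=1$ on
$\R^d$. Such a function is affine. Indeed, $\nabla w$ is constant along its
integral curves, so $w(x+t\nabla w(x))=w(x)+t$ for all real $t$. Since $w$ is
$1$-Lipschitz, letting $t\to\pm\infty$ gives
$w(x')=w(x)+\nabla w(x)\cdot(x'-x)$. Hence $H_\omega$ is invariant under
translations along a hyperplane. By uniqueness of the representing measure,
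$\omega$ is carried by a line through the origin. Such a line meets $\Theta_-$
in at most one point.
\end{proof}

For $d\ge2$ the Markovian indices are therefore only the extreme points of an
infinite-dimensional family. Concavity also gives a simple obstruction to
exactness. For linear payoffs, compare \cite{CI11,NR}.

\begin{corollary}
Let $d\ge2$ and $\xi(x)=\sum_iw_ie^{\alpha x_i}$, with $\alpha>0$ and all
$w_i>0$. Then, for every strictly separable profit, $b$ is not a function of
$\xi$.
\end{corollary}

\begin{proof}
The index tends to infinity at the points $\pm(t,-t,0,\dots,0)$ as
$t\to\infty$, while their midpoint is the origin. So some superlevel set of
$\xi$ is not convex, and $\xi$ is not exact by Proposition~\ref{gbm}. Now apply
Theorem~\ref{char}.
\end{proof}

\subsection{The case of a stochastic volatility model}

Let $E=\R\times(0,1)$ and $k(p)=p(1-p)$. With independent Brownian motions $W^1$
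and $W^2$, let $X=(X^1,P)$ solve
\begin{equation}\label{sv}
dX^1_t=\sqrt{r\,k(P_t)}\,dW^1_t,\qquad
dP_t=r(1-2P_t)\,dt+\sqrt{r\,k(P_t)}\,dW^2_t .
\end{equation}
The price $S=e^{\pi X^1}$ has a volatility driven by the Jacobi process $P$. The
constant $r$ in \eqref{sv} is the discount rate. A direct computation gives
\begin{equation}\label{conj}
(\G-r)u=\tfrac r2\,\Delta(ku).
\end{equation}
In particular, $e^{-rt}/k(P_t)$ is a positive local martingale, so $P$ never
reaches $0$ or $1$, and $X$ stays in $E$. For $x=(x_1,p)$ write $s=e^{\pi x_1}$,
and define
\begin{equation}\label{entropy}
\xi(x)=s\,\varepsilon(p),\qquad\varepsilon(p)=p^p(1-p)^{1-p}\in[\tfrac12,1).
\end{equation}

We need a family of integrals. The value for $n=1$ is known, and we use the
customary contour argument for it.

\begin{lemma}\label{int}
Let $I_n=\int_0^1\varepsilon(p)^{-n}\sin(n\pi p)\,dp$. Then $I_1=\pi/e$, and
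$I_n=0$ for all integers $n\ge2$.
\end{lemma}

\begin{proof}
Substitute $p=e^u/(1+e^u)$, so that $1/\varepsilon(p)=(1+e^u)e^{-pu}$, and put
$w=u-i\pi$. Then $e^{in\pi p}\varepsilon(p)^{-n}\,dp=f_n(w)\,dw$, where
\[
f_n(w)=-e^w(1-e^w)^{n-2}\exp\Big(-\frac{nwe^w}{e^w-1}\Big).
\]
On the strip $|\operatorname{Im}w|\le\pi$, the function $f_n$ is holomorphic
except possibly at $0$. It is $O(e^{-|\operatorname{Re}w|})$ at both ends, and
$f_n(\bar w)=\overline{f_n(w)}$. Its counterclockwise integral around the strip
is thus $2iI_n$, so $I_n=\pi\operatorname{Res}_0f_n$. The residue is $1/e$ for
$n=1$, and the singularity is removable for $n\ge2$.
\end{proof}

\begin{proposition}\label{explicit}
For the diffusion \eqref{sv}, the index \eqref{entropy} is exact and not
Markovian. It satisfies \eqref{rankone} with
\[
\eta(z)=z,\qquad H(x)=\frac{2\sin(\pi p)}{\pi e\,s\,p(1-p)} .
\]
\end{proposition}

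\begin{proof}
Let $\Gamma$ be the Dirichlet Green function of $-\frac12\Delta$ in the strip
$E$, so that $\Gamma1=k$. For $f\in C_c^\infty(E)$, the function $u=\Gamma f/k$
is smooth and bounded, and $(r-\G)u=rf$ by \eqref{conj}. By It\^o's formula,
$u(x)=\E_x[f(X_T)]$. So $X_T$ has the density $\Gamma(x,\cdot)/k(p)$ under
$\PP_x$.

The map $x\mapsto se^{i\pi p}$ sends $E$ conformally onto the upper half-plane.
Hence, for $s'<s$,
\begin{equation}\label{series}
\Gamma(x,x')=\frac1\pi\log\left|\frac{se^{i\pi p}-s'e^{-i\pi p'}}
{se^{i\pi p}-s'e^{i\pi p'}}\right|
=\frac2\pi\sum_{n\ge1}\frac1n\Big(\frac{s'}s\Big)^n\sin(n\pi p)\sin(n\pi p').
\end{equation}
If $s>2z$, we may integrate term by term over
$\{\xi<z\}=\{s'<z/\varepsilon(p')\}$. Using $dx_1'=ds'/(\pi s')$ and
Lemma~\ref{int}, we get
\[
\int_{\{\xi<z\}}\Gamma(x,x')\,dx'
=\frac2{\pi^2}\sum_{n\ge1}\frac{I_n}{n^2}\Big(\frac zs\Big)^n\sin(n\pi p)
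=\frac{2z\sin(\pi p)}{\pi e\,s}.
\]
The first and last expressions are continuous in $x\in E$, and they are harmonic
on the connected set $\{\xi>z\}$. They therefore agree on all of $\{\xi\ge z\}$.
This proves \eqref{rankone}, and $\xi$ is exact by Theorem~\ref{char}.

Finally, $\PP_x(Y_T<Y_0)=\xi(x)H(x)$ equals $4/(\pi e)$ at $p=\frac12$ and tends
to $2/e$ as $p\to0$. Every value of $p$ occurs on every level set of $\xi$, so
the index is not Markovian.
\end{proof}

\begin{corollary}
Consider the model \eqref{sv} with the index \eqref{entropy}. For the
Cobb--Douglas profit $\Pi(y,c)=y^\alpha c^\gamma$, with $\alpha,\gamma\in(0,1)$,
\[
b(x)=\Big(\frac{\gamma\,\big(s\,p^p(1-p)^{1-p}\big)^\alpha}{(1+\alpha)\,r}
\Big)^{1/(1-\gamma)} .
\]
For the CES profit $\Pi(y,c)=(y^{1/n}+c^{1/n})^n$, with an integer $n\ge2$ and
$r>1$,
\[
b(x)=C_n^{-n}\,s\,p^p(1-p)^{1-p},
\]
where $C_n$ is the unique positive root of
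$\sum_{j=0}^{n-1}\binom{n-1}{j}\frac n{n+j}\,C^j=r$.
\end{corollary}

\begin{proof}
By symmetry of $\Gamma$ and \eqref{series}, $\Gamma(x,x')=O(1/s')$ as
$s'\to\infty$. Hence $\E_x[Y_T^\alpha]<\infty$ for $0\le\alpha<1$, and both
profits satisfy Assumption~\ref{profit}. By Proposition~\ref{explicit}, equation
\eqref{main} reads $\int_0^z\Pi_c(y,\beta(z))\,dy=rz$. The two formulas follow
by integrating $\Pi_c=\gamma y^\alpha c^{\gamma-1}$ and
$\Pi_c=\sum_{j=0}^{n-1}\binom{n-1}j(y/c)^{j/n}$, respectively.
\end{proof}

\end{document}
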